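# Directed Information in Networks of Hawkes Processes: A Cluster Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Etesami, Kiyavash, Zhang and Singhal stated that the directed information graph of a linear Hawkes process is the support of its excitation matrix. This paper gives a short proof that works directly with the time partitions defining directed information. When a kernel is nonzero, one test event per cell gives a lower bound that is uniform over partitions. When it is zero, switching off the excitation created inside each cell gives an upper bound that vanishes with the mesh. The first direction holds for all integrable kernels. The second needs $\gamma\log(1+\gamma)$ to be integrable near the origin for each kernel $\gamma$. This restriction is forced, since every kernel that violates it yields a counterexample to the original statement.

## 1 Introduction

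In a multivariate Hawkes process [6], an event of one component raises the rates of the others through a matrix of kernels. Influence in such a network can be read from the support of this matrix. It can also be measured without reference to the model, by causally conditioned directed information. The main theorem of Etesami et al. [5, Proposition 1] says that the two graphs agree.

The closest related results concern *local independence* [2], which asks whether an intensity can be computed without the past of a given component. Eichler, Dahlhaus and Dueck [4, Proposition 3.2] stated that this happens exactly when the corresponding kernel vanishes. Mogensen [8, Proposition 5] proved it for continuous kernels.

Directed information, however, is defined in [5], following [11], as an infimum over time partitions. The brief argument in [5] treats the cells of a partition as infinitesimal and thereby reduces the theorem to local independence. This reduction has a gap in each direction (Examples 1 and 2). A repair along the same lines would have to identify the limit of the partition sums with a formula in filtered intensities, of the kind studied in [10, 11]. It would then have to prove the local independence statement, and treat coarse partitions separately. We know of no complete earlier proof for the definition in [5].

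### 1.1 Summary of Results and Organization

Our proof needs none of those three steps. Each direction is one estimate on a single cell, summed over the cells. No limit of partition sums is identified, no filtered intensity appears, and stationarity is not assumed.

The statement in [5] allows arbitrary integrable kernels, and in that generality one direction is false. We prove the other direction without restriction, and the equivalence on the largest class of kernels for which it holds (Propositions 1 and 2). The infinitesimal version used inside the proof in [5] is true for all integrable kernels, and we include a short proof (Proposition 3).

The tools are classical. The cluster representation is due to Hawkes and Oakes [7], and Mogensen [8, Section 4.1] suggested heuristically that it should prevent influences from cancelling. Isolating a kernel on histories where the other components are silent is a known device; see, for example, [3]. Relative entropy bounds between Hawkes laws are used in [9].

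Section 2 fixes the model and lists the standard facts we use. Section 3 states the results, Section 4 concludes, and Section 5 contains the proofs.

## 2 Preliminary Definitions

The horizon $T<\infty$ is fixed and logarithms are natural. We write $\gamma\equiv0$ when $\gamma$ vanishes almost everywhere on $[0,T]$.

### 2.1 Multivariate Hawkes Processes

Let $\underline N=(N_1,\dots,N_m)$ be counting processes on $(0,T]$ with no common jumps, joint law $P$, and intensities

$$
\lambda_l(t)=v_l+\sum_{l'=1}^m\int_{(0,t)}\gamma_{l,l'}(t-r)\,dN_{l'}(r). \tag{1}
$$

An event of $N_l$ is said to have *type* $l$.

**Assumption 1.** Every $v_l$ is positive, and every $\gamma_{l,l'}$ is nonnegative and integrable on $[0,T]$.

This is the setting of [5], which requires integrable kernels, positive intensities and a positive joint density. Indeed, $v_l$ is the intensity before the first event, so it is positive. If a kernel were negative on a set of positive measure, sufficiently many events at those lags would make an intensity negative. Conversely, Assumption 1 makes the density (2) below positive.

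Let $M=\sum_lN_l(T)$ be the total number of events, and put

$$
\nu=\sum_l v_l,\qquad v_*=\min_l v_l,\qquad g=\sum_{l,l'}\gamma_{l,l'},\qquad K=\int_0^Tg(u)\,du .
$$

The following moment bound is standard.

**Lemma 1.** *Under Assumption 1, $\mathbb E[M^2]<\infty$.*

**Proof:** See Section 5.4. $\square$

We use two descriptions of the process.

*Likelihood* [1, Sections 7.2–7.3]. For a non-explosive point process with intensities $\lambda_l$, the configuration on $(0,t]$ with event times $u_1<\dots<u_n$ and types $l_1,\dots,l_n$ has Lebesgue density

$$
\prod_{a=1}^n\lambda_{l_a}(u_a)\,\exp\Big(-\sum_l\int_0^t\lambda_l(u)\,du\Big). \tag{2}
$$

Moreover, $\mathbb E\int H\,dN_l=\mathbb E\int H\lambda_l\,du$ for every predictable $H\ge0$.

*Clusters* [7], [1, Example 8.3(c)]. Immigrants of type $l$ arrive as a Poisson process of rate $v_l$. Each event of type $l'$ at time $r$ has children of type $l$ according to a Poisson process of intensity $\gamma_{l,l'}(\cdot-r)$ on $(r,T]$. All these Poisson processes are independent. Their superposition has intensities (1), and hence law $P$; no stability condition is needed on a finite horizon. An immigrant together with all its descendants is a *cluster*. The clusters are independent marks of the immigrants, so they form a Poisson process $\Pi$ whose mean measure $\mu$ has total mass $\nu T$.

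### 2.2 Conditional Mutual Information

Let $D$ denote relative entropy. By definition,

$$
I(X;Y\mid Z)=D(P_{XYZ}\|Q),\qquad Q=P_Z\,P_{X|Z}\,P_{Y|Z}. \tag{3}
$$

If an event has probability $p$ under $P$ and probability $q\le p$ under $Q$, then

$$
p-q\le\sqrt{2p\,I(X;Y\mid Z)}. \tag{4}
$$

Indeed, for $p>0$, data processing bounds (3) below by the binary relative entropy $\int_q^p\frac{p-x}{x(1-x)}\,dx\ge (p-q)^2/(2p)$.

If $R$ is any law on the sample space under which $X$ and $Y$ are independent given $Z$, then

$$
I(X;Y\mid Z)\le D(P\|R). \tag{5}
$$

Indeed, $D(P\|R)\ge D(P_{XYZ}\|R_{XYZ})=I(X;Y\mid Z)+D(Q\|R_{XYZ})$, by data processing and the chain rule.

## 3 Directed Information and Excitation in Hawkes Networks

### 3.1 Directed Information Graphs

Fix $i\neq j$. For a cell $(s,t]$, define:

- $X$, the events of type $i$ in $(s,t]$;
- $Y$, the events of type $j$ in $(0,t]$;
- $Z$, the events of all types other than $j$ in $(0,s]$.

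Put $J(s,t)=I(X;Y\mid Z)$. The directed information of [5] is

$$
I_T=I_T(N_j\to N_i\,\|\,\underline N_{-\{i,j\}})=\inf_{\mathbf t}\tilde I_{\mathbf t},\qquad \tilde I_{\mathbf t}=\sum_{k=1}^nJ(t_{k-1},t_k),
$$

where $\mathbf t$ ranges over the partitions $0=t_0<\dots<t_n=T$. The directed information graph contains the arrow $j\to i$ when $I_T>0$.

Two examples show what a proof has to handle.

**Example 1.** Let $m=2$, $v_1=v_2=1$ and $\gamma_{2,1}=f$, with all other kernels zero. Take $i=1$ and $j=2$, so that $\gamma_{i,j}\equiv0$. For $f(u)=e^{-u}$,

$$
\operatorname{Cov}(N_1(t),N_2(t))=\int_0^t(t-u)f(u)\,du>0 .
$$

Hence $J(0,t)>0$ for every $t>0$. The claim in [5] that $\gamma_{i,j}\equiv0$ makes every summand vanish is therefore incorrect. Only the infimum can vanish.

**Example 2.** Without the conditioning processes, refining a partition cannot increase $\tilde I_{\mathbf t}$ [11, Proposition 1]. With them, this fails for general processes. Let $U,V$ be independent fair bits. Process $j$ reveals $U$ and a third process reveals $U\oplus V$ at time $T/4$, while process $i$ reveals $V$ at time $3T/4$. The one-cell partition gives $0$, but splitting at $T/2$ gives $\log2$. Thus $I_T=0$ does not by itself force the information on short cells to vanish, as the converse argument in [5] requires.

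### 3.2 Equivalence with the Support of the Excitation Matrix

**Definition 1.** A nonnegative integrable kernel $f$ is *admissible* if $\int_0^hf\log(1+f)\,du<\infty$ for some $h>0$.

Every kernel that lies in some $L^p$, $p>1$, near the origin is admissible. This includes bounded kernels, and so all the exponential kernels of [5], as well as integrable power singularities.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) Every partition satisfies*

$$
\sqrt{2\tilde I_{\mathbf t}}\ \ge\ v_j\,e^{-2\nu T-2K}\int_0^T(T-u)\,\gamma_{i,j}(u)\,du. \tag{6}
$$

*(b) If $\gamma_{i,j}\equiv0$, every partition whose longest cell has length $h$ satisfies*

$$
\tilde I_{\mathbf t}\ \le\ \mathbb E[M^2]\int_0^hg(u)\log\Big(1+\frac{g(u)}{v_*}\Big)\,du. \tag{7}
$$

*Consequently, $I_T=0$ always implies $\gamma_{i,j}\equiv0$. If the kernels are admissible, then $I_T=0$ if and only if $\gamma_{i,j}\equiv0$.*

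**Proof:** See Section 5.1. $\square$

The next result shows that no further kernel can be added to the admissible class.

**Proposition 2.** *Let $f\ge0$ be integrable but not admissible. Then the network of Example 1 has $\gamma_{1,2}\equiv0$ and $I_T(N_2\to N_1)=\infty$.*

**Proof:** See Section 5.2. $\square$

One such kernel is $f(u)=u^{-1}(\log u)^{-2}\mathbf 1_{(0,1/2)}(u)$.

The infinitesimal version needs no admissibility. It is the statement of [4, 8], here without continuity of the kernels, and Proposition 1 does not depend on it. Let $\mathcal F^t_{-\{j\}}$ be generated by the events of types other than $j$ in $(0,t]$.

**Proposition 3.** *Under Assumption 1, $\gamma_{i,j}\equiv0$ if and only if, for almost every $t\le T$, the intensity $\lambda_i(t)$ is almost surely equal to an $\mathcal F^t_{-\{j\}}$-measurable variable.*

**Proof:** See Section 5.3. $\square$

## 4 Conclusion and Future Work

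A nonzero kernel produces clusters made of one parent and one child, and these keep every partition sum away from zero. A zero kernel lets information pass only through excitation created and felt within the same cell, and for admissible kernels this contribution vanishes with the mesh. The lower bound relies on the cluster representation, so nonlinear models with inhibition would need another argument.

## 5 Technical Proofs

### 5.1 Proof of Proposition 1

**(a)** Fix a cell $(s,t]$ and consider the event

$$
E=\{X\ne\emptyset,\ Y\neq\emptyset,\ Z=\emptyset\}.
$$

Let $C$ be the set of clusters that would contribute an event to $Z$. Among the clusters outside $C$, let $A$ be those that would contribute to $X$, and $B$ those that would contribute to $Y$. Write $a,b,c,w$ for the $\mu$-measures of $A$, $B$, $C$ and $A\cap B$.

The event $\{Z=\emptyset\}=\{\Pi(C)=0\}$ has probability $e^{-c}$, and conditioning on it does not change the law of $\Pi$ outside $C$. With $Q$ as in (3), inclusion–exclusion gives

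$$
P(E)=e^{-c}\big(1-e^{-a}-e^{-b}+e^{-a-b+w}\big),\qquad Q(E)=e^{-c}(1-e^{-a})(1-e^{-b}).
$$

Since $a+c\le\nu T$ and $b\le\nu T$,

$$
P(E)-Q(E)=e^{-a-b-c}(e^w-1)\ \ge\ e^{-2\nu T}w .
$$

The set $A\cap B$ contains every two-event cluster made of an immigrant of type $j$ at a time $y$ and its child of type $i$ at a time $u\in(s,t]$. Each of the two events has at most $K$ children on average, so the probability of no further children is at least $e^{-2K}$. These clusters therefore have $\mu$-density at least $v_j\gamma_{i,j}(u-y)e^{-2K}$. By (4),

$$
v_j\,e^{-2\nu T-2K}\int_s^t\!\!\int_0^u\gamma_{i,j}(u-y)\,dy\,du\ \le\ P(E)-Q(E)\ \le\ \sqrt{2P(E)\,J(s,t)} .
$$

Now sum over the cells. The left sides add up to the right side of (6). On $E$, the first event of type $i$ falls in $(s,t]$, so the events $E$ of different cells are disjoint and their probabilities sum to at most $1$. By Cauchy–Schwarz, the right sides add up to at most $\sqrt{2\tilde I_{\mathbf t}}$. This proves (6).

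**(b)** Fix a cell $(s,t]$. For $u\in(s,t]$, split off the excitation created inside the cell:

$$
\delta_l(u)=\sum_{l'}\int_{(s,u)}\gamma_{l,l'}(u-r)\,dN_{l'}(r),\qquad \tilde\lambda_l(u)=\lambda_l(u)-\delta_l(u)\ \ge\ v_* .
$$

Restrict $P$ to $(0,t]$, and let $R$ be the law with intensities $\lambda_l$ on $(0,s]$ and $\tilde\lambda_l$ on $(s,t]$. Each $\tilde\lambda_l$ is determined by the history up to $s$. Given that history, the components on $(s,t]$ are therefore independent Poisson processes under $R$. Since $\gamma_{i,j}\equiv0$, the intensity $\tilde\lambda_i$ depends only on $Z$. Hence $X$ and $Y$ are independent given $Z$ under $R$.

Put $\phi(x)=x\log(1+x/v_*)$. By (5) and (2),

$$
\begin{aligned}
J(s,t)\le D(P\|R)&=\mathbb E\sum_l\Big[\int_{(s,t]}\log\Big(1+\frac{\delta_l}{\tilde\lambda_l}\Big)dN_l-\int_s^t\delta_l\,du\Big]\\
&=\mathbb E\sum_l\int_s^t\Big[(\tilde\lambda_l+\delta_l)\log\Big(1+\frac{\delta_l}{\tilde\lambda_l}\Big)-\delta_l\Big]du
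\ \le\ \mathbb E\int_s^t\phi\Big(\sum_l\delta_l\Big)du .
\end{aligned}
$$

The subtracted term has mean at most $\mathbb E[M]<\infty$, so the expectations are well defined. The last step uses $\tilde\lambda_l\log(1+\delta_l/\tilde\lambda_l)\le\delta_l$ and $\tilde\lambda_l\ge v_*$.

The function $\phi$ is increasing and convex, and $\phi(nx)\le n^2\phi(x)$ for integers $n\ge1$ by Bernoulli's inequality. Thus

$$
\phi(x_1+\dots+x_n)\le\frac1n\sum_a\phi(nx_a)\le n\sum_a\phi(x_a). \tag{8}
$$

Let $\tau_1,\dots,\tau_M$ be all the event times in $(0,T]$, and let $g_h=g\mathbf 1_{(0,h]}$. In every cell, $\sum_l\delta_l(u)\le\sum_ag_h(u-\tau_a)$. Summing over the cells and applying (8),

$$
\tilde I_{\mathbf t}\le\mathbb E\Big[M\sum_{a=1}^M\int_0^T\phi\big(g_h(u-\tau_a)\big)\,du\Big]\le\mathbb E[M^2]\int_0^h\phi(g(u))\,du .
$$

This proves (7).

**The equivalence.** The right side of (6) does not depend on the partition, and it is positive unless $\gamma_{i,j}\equiv0$. If the kernels are admissible, then $\phi(g)$ is integrable near $0$ by (8). Lemma 1 then shows that the right side of (7) tends to $0$ as $h\to0$. $\square$

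### 5.2 Proof of Proposition 2

Every partition has a first cell $(0,t]$, so it suffices to show that $J(0,t)=\infty$. On this cell $Z$ is trivial, and $Q$ is the product of the laws of $N_1$ and $N_2$.

Consider the configurations with exactly one event of type 1, at $x$, and exactly one of type 2, at $y>x$. By (2), their $P$-density is at least $\kappa f(y-x)$, where $\kappa=e^{-2T-K}$. The density for a component to have its only event at a given time is at most its mean rate at that time. So their $Q$-density is at most $\mathbb E[\lambda_1(x)]\,\mathbb E[\lambda_2(y)]\le1+K$.

The negative part of $\log(dP/dQ)$ has $P$-mean at most $1$. Keeping the positive part on these configurations only,

$$
J(0,t)\ge\int_0^t(t-u)\,\kappa f(u)\log^+\frac{\kappa f(u)}{1+K}\,du-1 .
$$

The integral is infinite, because $f$ is integrable on $(0,t/2)$ and $f\log(1+f)$ is not. $\square$

### 5.3 Proof of Proposition 3

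If $\gamma_{i,j}\equiv0$, the term of $\lambda_i(t)$ involving $N_j$ vanishes almost surely, since event times have densities.

Conversely, fix a $t$ at which the measurability holds. The event that only type $j$ occurs in $(0,t]$ is an atom of $\mathcal F^t_{-\{j\}}$, so $\lambda_i(t)$ is almost surely constant on it. This atom contains the empty configuration, which has positive probability and gives $\lambda_i(t)=v_i$. It also contains the configurations with a single event of type $j$, at a time $y<t$. These have positive density by (2) and give $\lambda_i(t)=v_i+\gamma_{i,j}(t-y)$. Hence $\gamma_{i,j}=0$ almost everywhere on $(0,t)$. Let $t\uparrow T$ through such values. $\square$

### 5.4 Proof of Lemma 1

Choose $\theta\ge0$ with $\int_0^Te^{-\theta u}g(u)\,du\le\frac12$. Let $\tau$ be the minimum of $T$ and the time of the $n$th event, and set

$$
W=\sum_l\int_{(0,\tau]}e^{-\theta u}\,dN_l(u),\qquad S=W-\sum_l\int_0^\tau e^{-\theta u}\lambda_l(u)\,du .
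$$

As a compensated integral with integrand in $[0,1]$ and at most $n$ jumps, $S$ satisfies $\mathbb E[S]=0$ and $\mathbb E[S^2]\le\mathbb E[W]$. By (1) and Fubini's theorem, $W-S\le\nu T+W/2$, so $0\le W\le2\nu T+2S$. It follows that

$$
\mathbb E[W]\le2\nu T,\qquad \mathbb E[W^2]\le4\nu^2T^2+8\nu T .
$$

Since $\min(M,n)\le e^{\theta T}W$, letting $n\to\infty$ proves the lemma. It also rules out explosion. $\square$
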